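\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,array,booktabs,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CED}{\mathrm{CED}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Sstrict}{\mathcal{S}^{\Delta}}
\newcommand{\Srelax}{\bar{\mathcal{S}}^{\Delta}}
\newcommand{\Squot}{\Srelax/{\sim}}

\begin{document}

\title{Continuous Edit Distance Geodesics of Time-varying
Persistence Diagrams: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the \emph{Continuous Edit
Distance} (CED) between \emph{time-varying persistence diagrams} (TVPDs)
is geodesic when its gap penalty is one. Tchitchek, Kissi and Tierny
proved this for values in any geodesic Polish space, with a closed
reference set that admits nearest points. Their argument selects,
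measurably in time, a geodesic between each pair of matched values. Ours
overwrites one piece of a TVPD with another from left to right. This move
has the right length because the local cost is an integral of distances,
and it performs deletions, substitutions and insertions alike. The only
selection left is that of nearest points, which we construct directly from
basic properties of Lebesgue measure. The proof uses neither descriptive
set theory nor dynamic programming. It covers the full theorem and shows
that the space of values need not be geodesic.
\end{abstract}

\begin{IEEEkeywords}
Topological data analysis, time-varying data, edit distance, geodesics.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{imulations} and sensors often record a phenomenon at many
successive instants. Topological data analysis \cite{EH} summarizes each
snapshot by a persistence diagram, so that the whole record becomes a
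time-varying persistence diagram (TVPD). Vineyards \cite{CEM} are a
familiar example. Comparing such records calls for a distance, and
interpolating or averaging them calls for shortest paths.

Tchitchek, Kissi and Tierny \cite{TKT} provide both with the Continuous
Edit Distance (CED). They cut each TVPD into pieces of equal duration and
charge for deleting, substituting and inserting pieces. Their main theorem
\cite[Thm.~B.18]{TKT} says that the resulting metric space is geodesic when
the gap penalty is one. Their barycenter algorithms move along these
geodesics.

The proof of that theorem is demanding. To turn one piece into another, it
moves the value at every instant along a geodesic of the space of values.
These uncountably many geodesics have to be chosen measurably, which brings
in a Souslin space of paths, a selection theorem, and the universal
measurability of analytic sets.

This paper gives a proof in which no such geodesic is chosen. A cursor
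crosses the piece, with the new values on its left and the old values on
its right. Each instant changes its value once and pays its share of the
substitution cost. Three applications of this \emph{sweep} produce a
CED-geodesic.

\subsection{Related work}

Three lines of work bear on the argument: \textit{(i)} edit and matching
distances, \textit{(ii)} spaces of measurable maps, and \textit{(iii)}
measurable selections.

\noindent\textbf{(i) Edit and matching distances:}
The closest work is \cite{TKT}, which builds on the edit distance with real
penalty of Chen and Ng \cite{CN} and contains the only earlier proof of the
theorem known to us. We take from it the definitions, the order of the
three operations, and the linear motion of the time intervals. Composing
monotone matchings to obtain a triangle inequality goes back to Wagner and
Fischer \cite{WF}; see also Bolt et al.\ \cite{BLN}. For unordered diagrams
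on a metric pair, Che et al.\ \cite{Che} and Bubenik and Hartsock
\cite[Thm.~5.9]{BH} build geodesics from optimal matchings, assuming that
the ground space is geodesic.

\noindent\textbf{(ii) Spaces of measurable maps:}
Hartman and Mycielski \cite{HM} connect step functions by moving a cut
point. Bauer, M\'emoli, Needham and Nishino
\cite[Thm.~2(3), Sec.~4.5]{BMNN} switch from one map to another on a
growing set to show that $L^1$ spaces of metric-valued maps are geodesic,
even when the target is not. Our sweep is their construction, combined with
the time shift of \cite{TKT}. It relies on the exponent being one: for
$p>1$, geodesics of $L^p$ are pointwise geodesics, as described by
S\'erieys \cite{Ser}.

\noindent\textbf{(iii) Measurable selections:}
The existence of measurable nearest-point maps is known. It follows from
the Jankov--von Neumann theorem \cite[Sec.~18]{Kec} and is studied by
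Cascales and Raja \cite{CR}. We prove the almost-everywhere version that we
need by merging two classical devices: the measurable hulls in
Szpilrajn-Marczewski's treatment of the Souslin operation
\cite[Sec.~29]{Kec}, and the least-index approximations of Kuratowski and
Ryll-Nardzewski \cite{KRN}. None of these theorems is invoked.

\subsection{Contributions}

Our contributions are as follows:
\begin{itemize}
\item \textit{A short proof that the CED is geodesic:} We derive the
theorem from a sweep lemma and a nearest-point lemma. Both are proved in
full, as are the metric axioms.
\item \textit{A weaker hypothesis:} We remove the assumption that the space
of values is geodesic.
\end{itemize}

\section{Preliminaries}

\noindent This section fixes the setting, which is the abstract one of
\cite[App.~B]{TKT}. Throughout, $(E,d)$ is a separable metric space and
$A\subset E$ is a non-empty \emph{reference set}. A \emph{nearest point} of
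$x\in E$ is a point $y\in A$ with $d(x,y)=d(x,A)$. We call $E$
\emph{Polish} if some complete metric, not necessarily $d$, induces its
topology.

In the motivating example, $E$ is the space of persistence diagrams at
finite $2$-Wasserstein distance from the empty diagram, which is Polish
\cite{MMH}, and $A$ consists of the empty diagram alone.

We fix a duration $\Delta>0$, a weight $\alpha\in(0,1)$ and a gap penalty
$\beta\in(0,1]$, and we write $I=(0,\Delta)$. The three facts about
Lebesgue measure that we use are proved in Appendix~\ref{app:measure}.

\section{Continuous edit distance between TVPDs}

\noindent We now recall the objects of \cite{TKT}. The notation translates
every piece to the common interval $I$, which spares us all changes of
variables.

\subsection{TVPDs}

A \emph{profile} is a measurable map $f:I\to E$ with bounded image.
Profiles that agree almost everywhere (a.e.) are identified. A
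\emph{$\Delta$-subdivision} is a pair $p=(a,f)$ of a start time
$a\in\mathbb{R}$ and a profile. It stands for the map $t\mapsto f(t-a)$ on
$(a,a+\Delta)$.

A \emph{TVPD} is a finite sequence $P=(P_1,\dots,P_N)$ of subdivisions
$P_i=(a_i,f_i)$ whose intervals are ordered and disjoint, that is,
\begin{equation}\label{eq:gap}
a_{i+1}-a_i\ge\Delta\qquad(1\le i<N).
\end{equation}
Let $\Srelax$ be the set of all TVPDs, including the empty sequence. Let
$\Sstrict$ be the subset of non-empty TVPDs with $d(f_i(t),A)>0$ for all
$i$ and $t$.

\subsection{Distance between $\Delta$-subdivisions}

For $p=(a,f)$ and $q=(b,g)$, set
\begin{align*}
D(p,q)&=\alpha\Delta\,|a-b|+(1-\alpha)\int_I d\bigl(f(t),g(t)\bigr)\,dt,\\
D(p,A)&=(1-\alpha)\int_I d\bigl(f(t),A\bigr)\,dt.
\end{align*}
The first formula defines a metric on subdivisions
(Lemma~\ref{lem:local}).

\subsection{Distance between TVPDs}

An \emph{assignment} from $P$ to $Q$ is a strictly increasing map $\sigma$
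from a subset of the indices of $P$ to the indices of $Q$. Unmatched
subdivisions of $P$ are \emph{deleted}, and those of $Q$ are
\emph{inserted}. Put
\begin{align*}
\cost(\sigma)={}&\sum_{i\in\operatorname{dom}\sigma}D(P_i,Q_{\sigma(i)})\\
&+\beta\sum_{i\notin\operatorname{dom}\sigma}D(P_i,A)
+\beta\sum_{j\notin\operatorname{Im}\sigma}D(Q_j,A).
\end{align*}
Then $\CED^\Delta_{\alpha,\beta}(P,Q)$, or $\CED(P,Q)$ for short, is the
least cost among the finitely many assignments.

The CED is a metric on $\Sstrict$ and a pseudometric on $\Srelax$
(Theorem~\ref{thm:metric}). Writing $P\sim Q$ when $\CED(P,Q)=0$, we obtain
a metric space $\Squot$. The empty sequence, which \cite{TKT} does not
list, adds no point to this quotient: it is equivalent to any TVPD with
values in $A$.

\section{Continuous edit distance geodesics}

\noindent This section states the theorem and describes the path. All
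proofs are in Appendix~\ref{app:proofs}.

\subsection{Definition and overview}

A \emph{geodesic} between two points at distance $L$ is an isometric map
defined on $[0,L]$ with these points as endpoints. In particular, it is a
continuous path of length $L$, as required in \cite{TKT}. A space is
\emph{geodesic} when any two of its points admit one. Our result
(Theorem~\ref{thm:main}) reads:

\begin{quote}\itshape
If $E$ is Polish, $A$ is closed, and every point of $E$ has a nearest point
in $A$, then $(\Squot,\CED^\Delta_{\alpha,1})$ is geodesic.
\end{quote}

This is \cite[Thm.~B.18]{TKT} without the hypothesis that $E$ is geodesic.
That theorem concerns the same quotient, which is introduced just before
\cite[Thm.~B.14]{TKT} and is denoted there again by $S^\Delta$. A remark at
the end of Appendix~\ref{app:proofs} shows that enlarging $\Sstrict$ is
necessary.

The basic move applies to two TVPDs with equally many subdivisions. A
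\emph{sweep} slides each start time linearly to its target, while the
target profile overwrites the current one from left to right
(Lemma~\ref{lem:sweep}).

\subsection{Steps of the geodesic}

Given an optimal assignment from $P$ to $Q$, we sweep three times.

\subsubsection{Deletion}
The unmatched subdivisions of $P$ stay in place and are overwritten by
nearest points in $A$ (Lemma~\ref{lem:nearest}). They can then be dropped
at no cost.

\subsubsection{Substitution}
The remaining subdivisions are swept to their partners in $Q$. They never
overlap, because condition \eqref{eq:gap} is convex.

\subsubsection{Insertion}
The deletion step for $Q$ is run backwards.

\section{Results}

\subsection{Comparison with the original proof}

Table~\ref{tab:compare} lists what replaces each part of the original
argument. The main saving is that no geodesic of $E$ is ever used, so there
is no space of paths to topologize or to select from. We also never need to
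show that an intermediate assignment is optimal. When $A$ is a single
point, as in the experiments of \cite{TKT}, Lemma~\ref{lem:nearest} is
immediate and the path is fully explicit.

\begin{table}[t]
\caption{The two proofs. Labels B.$n$ refer to \cite{TKT}.}
\label{tab:compare}
\centering\footnotesize
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{0.18\columnwidth}
>{\raggedright\arraybackslash}p{0.42\columnwidth}
>{\raggedright\arraybackslash}p{0.28\columnwidth}@{}}
\toprule
\textbf{Step}&\textbf{Original proof}&\textbf{This proof}\\
\midrule
Triangle inequality&Reduction to a dynamic program, then induction
(B.9, B.10)&Composition of assignments\\ \addlinespace
Nearest points&Souslin selection, universal measurability, Borel
modification (B.15, B.16)&Hulls and a Cauchy sequence\\ \addlinespace
Moving a subdivision&The same tools in a space of geodesics
(B.14, B.17)&Intermediate value theorem\\ \addlinespace
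Minimality&Upper and lower length bounds for each of the three steps
(B.18)&One use of the triangle inequality\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Limitations}

A sweep generally creates a jump at the cursor. The definition of a TVPD
allows this, but the pointwise interpolation of \cite{TKT} may be
preferable for averaging or display. That interpolation has the same start
times and also satisfies \eqref{eq:speed} below, so the rest of our
argument applies to it unchanged. Like the original, our geodesic theorem
assumes $\beta=1$.

\section{Conclusion}

\noindent We have proved that the CED is geodesic by overwriting profiles
and sliding their start times. The property comes from the integral form of
the local cost, the convexity of the ordering constraint, and the existence
of nearest points. It does not depend on geodesics between persistence
diagrams. We have not examined how the choice between sweeps and pointwise
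interpolation affects barycenter computations.

\appendices

\section{Measure theory preliminaries}\label{app:measure}

\noindent A map $I\to E$ is \emph{measurable} if the preimage of each Borel
set is Lebesgue measurable.

\textbf{(i)} If $f,g:I\to E$ are measurable, so are $d(f,A)$ and $d(f,g)$.
Indeed, $d(\cdot,A)$ is continuous, and
$d(f,g)=\inf_k\bigl(d(f,e_k)+d(e_k,g)\bigr)$ for any dense sequence $(e_k)$
in $E$.

\textbf{(ii)} A pointwise limit $g$ of measurable maps $g_n$ is measurable,
since $g^{-1}(C)=\{t:d(g_n(t),C)\to0\}$ for every non-empty closed set $C$.

\textbf{(iii)} Every set $T\subset I$, measurable or not, has a
\emph{hull}: a measurable set $H$ with $T\subset H\subset I$ of least
possible measure. To find one, intersect a minimizing sequence. \emph{Any
measurable $M\supset T$ contains almost all of $H$}, because $H\cap M$ also
contains $T$ and so has the same finite measure as $H$.

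\section{Proofs}\label{app:proofs}

\begin{lemma}\label{lem:local}
$D$ is a metric on subdivisions, and
\begin{equation}\label{eq:lip}
D(p,A)\le D(p,q)+D(q,A).
\end{equation}
\end{lemma}

\begin{proof}
The integrands are bounded, and they are measurable by (i). Symmetry is
clear, and $D\bigl((a,f),(b,g)\bigr)=0$ exactly when $a=b$ and $f=g$ a.e.
The triangle inequality follows from those of $\mathbb{R}$ and $E$.
Integrating $d(f,A)\le d(f,g)+d(g,A)$ gives \eqref{eq:lip}.
\end{proof}

\begin{theorem}\label{thm:metric}
For every $\beta\in(0,1]$, the CED is a pseudometric on $\Srelax$ and a
metric on $\Sstrict$.
\end{theorem}

\begin{proof}
The identity assignment gives $\CED(P,P)=0$, and inverting assignments
gives symmetry.

Let $\sigma$ be an assignment from $P$ to $Q$, and $\tau$ one from $Q$ to
$R$. Their composite, where defined, is an assignment from $P$ to $R$. We
bound each term of its cost, writing $p,q,r$ for subdivisions of $P,Q,R$.
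\begin{itemize}
\item If $\sigma$ matches $p$ to $q$ and $\tau$ matches $q$ to $r$, then
$D(p,r)\le D(p,q)+D(q,r)$.
\item If $\sigma$ matches $p$ to $q$ and $\tau$ deletes $q$, then
$\beta D(p,A)\le D(p,q)+\beta D(q,A)$, by \eqref{eq:lip} and $\beta\le1$.
\item If $\sigma$ inserts $q$ and $\tau$ matches $q$ to $r$, then likewise
$\beta D(r,A)\le\beta D(q,A)+D(q,r)$.
\item If $\sigma$ deletes $p$ or $\tau$ inserts $r$, the same term already
occurs in $\cost(\sigma)$ or $\cost(\tau)$.
\end{itemize}
No term of $\cost(\sigma)$ or $\cost(\tau)$ is used twice. Hence
$\cost(\tau\circ\sigma)\le\cost(\sigma)+\cost(\tau)$, which gives the
triangle inequality.

On $\Sstrict$, every deletion or insertion has positive cost. An assignment
of cost zero is therefore an increasing bijection, hence the identity, and
$P_i=Q_i$ for all $i$.
\end{proof}

\begin{lemma}[Nearest points]\label{lem:nearest}
Suppose that $E$ is Polish, $A$ is closed, and every point of $E$ has a
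nearest point in $A$. For every profile $f$ there is a profile
$\hat f:I\to A$ with $d(f,\hat f)=d(f,A)$ a.e.
\end{lemma}

\begin{proof}
Being closed, $A$ has a complete metric $\rho$ that induces its topology.
Replacing $\rho$ by $\rho+d$, we may assume $\rho\ge d$. Fix a dense
sequence $(y_k)_{k\ge0}$ in $A$. For $n,k\ge0$, let $T_{n,k}$ be the set of
$t\in I$ such that $f(t)$ has a nearest point $y$ with
$\rho(y,y_k)<2^{-n}$. Let $H_{n,k}$ be a hull of $T_{n,k}$. Every
$t\in T_{n,k}$ satisfies
\begin{itemize}
\item[(a)] $d(f(t),y_k)\le d(f(t),A)+2^{-n}$;
\item[(b)] $t\in H_{n+1,j}$ for some $j$ with $\rho(y_j,y_k)<2^{-n}$.
\end{itemize}
Here (a) is the triangle inequality through $y$, and (b) holds for any
$y_j$ close enough to $y$. For fixed $n,k$, these two conditions define a
measurable set of times $t$. By (iii), there is thus a single null set $Z$
outside which (a) and (b) hold whenever $t\in H_{n,k}$, for all $n,k$.

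For $t\notin Z$, let $k_0(t)$ be the least $k$ with $t\in H_{0,k}$. It
exists because $f(t)$ has a nearest point. Given $k_n(t)$ with
$t\in H_{n,k_n(t)}$, let $k_{n+1}(t)$ be the least $j$ supplied by (b).
These functions are measurable by induction: on $\{k_n=k\}$, we choose the
first set containing $t$ from a fixed countable list of measurable sets.

By (b), the sequence $(y_{k_n(t)})_n$ is $\rho$-Cauchy. Its limit
$\hat f(t)\in A$ is a nearest point of $f(t)$ by (a), and is measurable in
$t$ by (ii). Set $\hat f=y_0$ on $Z$. Then $d(\hat f,y_0)\le2\,d(f,y_0)$
everywhere, so $\hat f$ is bounded.
\end{proof}

\begin{lemma}[Sweep]\label{lem:sweep}
Let $P,Q\in\Srelax$ have the same number of subdivisions, and put
$\ell=\sum_i D(P_i,Q_i)$. There is a $1$-Lipschitz path $[0,\ell]\to\Squot$
from $P$ to $Q$.
\end{lemma}

\begin{proof}
Write $P_i=(a_i,f_i)$ and $Q_i=(b_i,g_i)$. For $s\in[0,1]$, the
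intermediate value theorem gives a cursor $u_i(s)\in[0,\Delta]$ with
\[
\int_0^{u_i(s)}d(f_i,g_i)\,dt=s\int_0^{\Delta}d(f_i,g_i)\,dt.
\]
We take $u_i(0)=0$ and $u_i(1)=\Delta$. Let $R_i(s)$ be the subdivision
with start time $(1-s)a_i+sb_i$ and profile
\[
t\longmapsto
\begin{cases}
g_i(t)&\text{if }t<u_i(s),\\
f_i(t)&\text{if }t\ge u_i(s).
\end{cases}
\]
This map is measurable and bounded, and convex combinations preserve
\eqref{eq:gap}. So $R(s)=(R_i(s))_i$ is a TVPD, with $R(0)=P$ and $R(1)=Q$.

The profiles of $R_i(s)$ and $R_i(s')$ agree except between their two
cursors, where one is $f_i$ and the other is $g_i$. Their integrated
distance is therefore $|s-s'|\int_I d(f_i,g_i)\,dt$. The start times differ
by $|s-s'|\,|a_i-b_i|$. Hence
\begin{equation}\label{eq:speed}
D\bigl(R_i(s),R_i(s')\bigr)=|s-s'|\,D(P_i,Q_i).
\end{equation}
The identity assignment now gives $\CED(R(s),R(s'))\le|s-s'|\,\ell$.
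Rescale $[0,1]$ to $[0,\ell]$, or take the constant path if $\ell=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Suppose that $E$ is Polish, $A$ is closed, and every point of $E$ has a
nearest point in $A$. Then $(\Squot,\CED^\Delta_{\alpha,1})$ is geodesic.
\end{theorem}

\begin{proof}
Take an optimal assignment $\sigma$ from $P$ to $Q$. Split its cost
$L=\CED(P,Q)$ into the deletion, substitution and insertion costs
$L_{\mathcal D}$, $L_{\mathcal S}$ and $L_{\mathcal I}$.

Let $P'$ and $Q'$ be the subsequences of matched subdivisions. Form
$\hat P$ from $P$, and $\hat Q$ from $Q$, by replacing each unmatched
$p=(a,f)$ with $\hat p=(a,\hat f)$ from Lemma~\ref{lem:nearest}. Then
\[
D(p,\hat p)=D(p,A),\qquad D(\hat p,A)=0.
\]
The second equality gives $\hat P\sim P'$ and $\hat Q\sim Q'$. Also,
$\sigma$ is increasing, so it matches the $k$-th subdivision of $P'$ to the
$k$-th of $Q'$. Since $\beta=1$, Lemma~\ref{lem:sweep} provides three
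$1$-Lipschitz paths
\[
P\xrightarrow{\;L_{\mathcal D}\;}\hat P\sim P'
\xrightarrow{\;L_{\mathcal S}\;}Q'\sim\hat Q
\xrightarrow{\;L_{\mathcal I}\;}Q,
\]
defined on intervals of the indicated lengths. Their concatenation is a
$1$-Lipschitz path $G:[0,L]\to\Squot$ from $P$ to $Q$. For
$0\le s\le s'\le L$, the triangle inequality gives
\[
L\le s+\CED\bigl(G(s),G(s')\bigr)+(L-s')\le L.
\]
Thus $\CED(G(s),G(s'))=s'-s$, and $G$ is a geodesic.
\end{proof}

\textbf{Remark.} The smaller space $\Sstrict$ need not be geodesic, even
for persistence diagrams. This fact is not used above. Let $\beta=1$ and
take $x\in E$ with $0<4(1-\alpha)\,d(x,A)<\alpha\Delta$, such as a diagram
with one point close to the diagonal. Consider the constant subdivisions
$p=(0,x)$ and $q=(\Delta/2,x)$, and put $m=D(p,A)=D(q,A)$. Then
$D(p,q)>2m$, so the TVPDs $(p)$ and $(q)$ are at distance $2m$.

Suppose that $R\in\Sstrict$ is at distance $m$ from both. Leaving $p$ or
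$q$ unmatched would cost more than $m$, so optimal assignments match them
to subdivisions $r$ and $r'$ of $R$. These are distinct because
$D(p,q)>2m$. Adding the two costs gives
\[
2m\ge\bigl[D(p,r)+D(r,A)\bigr]+\bigl[D(q,r')+D(r',A)\bigr].
\]
Each bracket is at least $m$ plus its time-shift term. So $r$ and $r'$
start at $0$ and $\Delta/2$, which contradicts \eqref{eq:gap}.

\end{document}
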